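# One Rollout Identity for Proper Value Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is proper value equivalent (PVE) to an environment when the two assign the same values to a given set of policies. Grimm, Barreto, Farquhar, Silver and Singh (2021) characterized such models by a loss, showed that they suffice for planning, and proved that a multiple of MuZero's loss bounds the square of the PVE loss. We give a shorter proof of this inequality. The discounted errors along a rollout add up to a difference of two returns, whose conditional mean satisfies a single identity. At depth zero the identity controls the error of the value estimate, and at full depth it controls the error of the model. The proof needs no additional assumptions and yields the best possible constant. It also corrects the constant displayed in the original paper, which can fail for small discounts. We include brief proofs of the characterization and of the planning guarantee, the latter covering stochastic optimal policies.

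## 1 Introduction

A model that is used only to compute values does not have to predict everything about its environment. The value equivalence (VE) principle [3] makes this observation precise. Grimm et al. [4] developed a version of it, *proper value equivalence* (PVE), that refers only to policies and their value functions. Their paper labels no result as a theorem, but it rests on three claims:

1. PVE can be tested with any fixed number of Bellman updates (their Proposition 2).
2. PVE with respect to deterministic policies suffices for optimal planning (their Proposition 4 and Corollary 1).
3. Up to a constant, the loss of MuZero [9] bounds the squared PVE loss (their Eq. (12)).

The first two follow quickly from the definitions. The third, which connects the theory to an algorithm, has a proof in several stages, and we take it as the main theorem. That proof derives a lower bound on MuZero's loss and an upper bound on the PVE loss, and then matches them term by term. The upper bound relies on an auxiliary proposition and on a Bellman residual inequality.

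Our contribution is to replace these stages by one identity, used twice, and the Cauchy–Schwarz inequality. We add up the errors along the rollout before estimating anything, and we let the rollout of length zero supply the residual inequality. An explicit example attains the resulting constant.

We also prove the first two claims, so nothing from [4] is used as a black box. Those two arguments are standard dynamic programming, and we claim no new idea for them.

## 2 Background

The environment is a Markov decision process (MDP) $\langle\mathcal S,\mathcal A,r,p,\gamma\rangle$ with $\gamma\in[0,1)$ [7]. A *model* $\tilde m=(\tilde r,\tilde p)$ has the same states, actions and discount. A tilde marks any quantity computed in the model. Reward functions and functions of state are bounded. On general spaces we take all functions, policies and singletons to be measurable.

For a policy $\pi$, let $r_\pi$ be its expected reward and $\mathcal P_\pi$ its transition operator. Its *Bellman operator* is $\mathcal T_\pi v=r_\pi+\gamma\mathcal P_\pi v$. Since this map is affine,

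$$
\mathcal T_\pi^k u-\mathcal T_\pi^k w=\gamma^k\mathcal P_\pi^k(u-w)\qquad(k\ge0). \tag{1}
$$

Transition operators do not increase $\|\cdot\|_\infty$. Hence for $k\ge1$ the map $\mathcal T_\pi^k$ is a contraction, and its only fixed point is the *value function* $v_\pi$. The same holds in the model.

For a random variable write $\|X\|=(\mathbb E X^2)^{1/2}$. Conditional expectation does not increase this norm. If $d$ is a stationary distribution of $\pi$ in the environment and $S_0\sim d$, write $\|f\|_d=\|f(S_0)\|$. The next state $S_1$ also has law $d$, which gives the familiar inequality [10]

$$
\|\mathcal P_\pi f\|_d=\big\|\,\mathbb E[f(S_1)\mid S_0]\,\big\|\le\|f\|_d. \tag{2}
$$

## 3 Proper value equivalence

Fix a class of models $\mathcal M$, a set of policies $\Pi$ and a set of functions $\mathcal V$.

**Definition 1** (Grimm et al. [4]). The order-$k$ VE class and the PVE class are

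$$
\begin{aligned}
\mathcal M^k(\Pi,\mathcal V)&=\{\tilde m\in\mathcal M:\ \tilde{\mathcal T}_\pi^kv=\mathcal T_\pi^kv\ \text{ for all }\pi\in\Pi,\ v\in\mathcal V\},\\
\mathcal M^\infty(\Pi)&=\{\tilde m\in\mathcal M:\ \tilde v_\pi=v_\pi\ \text{ for all }\pi\in\Pi\}.
\end{aligned}
$$

Membership in the second class can be checked without computing the model's value functions:

**Proposition 1.** *For every set of policies $\Pi$ and every $k\ge1$,*
$$\mathcal M^\infty(\Pi)=\bigcap_{\pi\in\Pi}\mathcal M^k(\{\pi\},\{v_\pi\}).$$

The main result is proved in Section 4. The other proofs are in Appendix A.2.

### Proper value equivalence preserves the set of optimal policies

Let $\Pi_{\rm det}$ denote the set of deterministic policies. For the next result we assume, as the proof in [4] does, that the environment and the model each have a deterministic optimal policy. This is automatic in finite MDPs.

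**Proposition 2.** *If $\Pi\supseteq\Pi_{\rm det}$ and $\tilde m\in\mathcal M^\infty(\Pi)$, then $\tilde m$ and the environment have the same optimal policies.*

This contains Proposition 4 and Corollary 1 of [4]. The proof given there treats deterministic optimal policies of the model. Stochastic ones need a further step, because a model in $\mathcal M^\infty(\Pi_{\rm det})$ may evaluate stochastic policies incorrectly.

## 4 Bounding the proper value equivalence loss

By Proposition 1, a model is PVE with respect to $\{\pi\}$ exactly when $v_\pi=\tilde{\mathcal T}_\pi^Kv_\pi$, for any chosen $K\ge1$. The *PVE loss* of [4] measures the failure of this equation by $\|v_\pi-\tilde{\mathcal T}_\pi^Kv_\pi\|_d$. It involves the unknown function $v_\pi$, whereas an agent has only an estimate $v$ and sampled trajectories.

### MuZero's errors add up to a difference of returns

We use the idealization of MuZero from [4]. Fix a policy $\pi$, a stationary distribution $d$, a value estimate $v$ and integers $n,K\ge1$. Starting from $S_0\sim d$, the policy produces states $S_k$ and rewards $R_k$ in the environment. The model is unrolled from $Z_0=S_0$ and produces states $Z_k$ and rewards $\tilde R_k$. All rewards are square integrable. The two trajectories may be coupled in any way, provided that

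$$
\mathbb E[\tilde R_k\mid S_0]=\tilde{\mathcal P}_\pi^k\tilde r_\pi(S_0),\qquad
\mathbb E[v(Z_k)\mid S_0]=\tilde{\mathcal P}_\pi^kv(S_0)\qquad(0\le k\le K). \tag{3}
$$

These identities hold whenever the rollout follows $\pi$ in the model. They are assumed in Eq. (13) of [4], which prints $v_\pi$ where the subsequent derivation uses $v$.

The reward and value errors at depth $k$ are

$$
\rho_k=R_k-\tilde R_k,\qquad
\delta_k=\sum_{j=0}^{n-1}\gamma^jR_{k+j}+\gamma^nv(S_{k+n})-v(Z_k),
$$

and MuZero's expected loss is

$$
L=\sum_{k=0}^K\big(\|\delta_k\|^2+\|\rho_k\|^2\big).
$$

**Proposition 3** (main result). *Suppose that $\|v-v_\pi\|_\infty\le g\,\|v-v_\pi\|_d$ for some $g>0$. Then*

$$
\|v_\pi-\tilde{\mathcal T}_\pi^Kv_\pi\|_d^2\le C\,L,
\qquad\text{where}\quad
C=\alpha^2+\sum_{j=0}^K\gamma^{2j},\quad
\alpha=\frac{\gamma^K(g+\gamma^n)}{1-\gamma^n}. \tag{4}
$$

The hypothesis is the smoothness assumption of [4], with equality allowed and imposed only on the given $v$.

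*Proof.* Put $e=v-v_\pi$. The sum $\sum_{j<k}\gamma^j\rho_j+\gamma^k\delta_k$ is the environment's $(k+n)$-step return minus the model's $k$-step return, both bootstrapped with $v$. So by (3) and then (1), as functions of $S_0$,

$$
\mathbb E\Big[\sum_{j<k}\gamma^j\rho_j+\gamma^k\delta_k\,\Big|\,S_0\Big]
=\mathcal T_\pi^{k+n}v-\tilde{\mathcal T}_\pi^kv
=(v_\pi-\tilde{\mathcal T}_\pi^kv_\pi)+\gamma^{k+n}\mathcal P_\pi^{k+n}e-\gamma^k\tilde{\mathcal P}_\pi^ke. \tag{5}
$$

At $k=0$ this reads $\mathbb E[\delta_0\mid S_0]=\gamma^n\mathcal P_\pi^ne-e$, so (2) gives $(1-\gamma^n)\|e\|_d\le\|\delta_0\|$.

At $k=K$, by (2) and smoothness, the last two terms of (5) have total norm at most $\gamma^K(\gamma^n+g)\|e\|_d\le\alpha\|\delta_0\|$. Hence

$$
\|v_\pi-\tilde{\mathcal T}_\pi^Kv_\pi\|_d
\le\alpha\|\delta_0\|+\sum_{j<K}\gamma^j\|\rho_j\|+\gamma^K\|\delta_K\|
\le\sqrt{C\,L},
$$

where the last step is Cauchy–Schwarz. ∎

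**Comparison with the original proof.** The second equality in (5) is the exact form of the decomposition that [4] estimates in its Propositions 6 and 7. Writing it as the mean of one random variable removes three stages of that argument:

- No separate lower bound on MuZero's loss is needed (their Eqs. (14)–(15)), since the errors on the left of (5) are already the ones in $L$.
- The auxiliary Proposition 7 and the Bellman residual inequality, which their Eq. (16) uses without proof, become the cases $k=K$ and $k=0$ of one identity.
- No coefficients have to be matched between two bounds (their Eqs. (17)–(18)).

**Comparison with the original statement.** In [4] our $\alpha$ is called $a$, and $b=a+K+2$. Combining their Eqs. (15) and (17) gives the constant $\max(a,1)\,b$. Ours is always smaller:

$$
C\le a^2+K+1<\max(a,1)\,b.
$$

Their Eq. (18) displays the constant $ab$. Proposition 3 recovers it whenever $a(K+2)\ge\sum_{j=0}^K\gamma^{2j}$, and in particular whenever $a\ge1$. Section 5 shows that $ab$ is not valid in general. Their stated claim, Eq. (12), asserts only that some constant exists and is unaffected.

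## 5 Examples

The shorter argument loses nothing in the constant:

**Proposition 4.** *For all $\gamma\in(0,1)$, $n,K\ge1$ and $g\ge1$, there is an instance satisfying the hypotheses of Proposition 3 in which $L>0$ and (4) is an equality.*

The instance, described in Appendix A.1, has one action, $K+1$ states and deterministic transitions. Since $C\to\infty$ as $g\to\infty$, it also shows that no constant depending only on $\gamma$, $n$ and $K$ can work without an assumption such as smoothness.

A single state is enough to show that the constant $ab$ can fail. Take one action, $r=0$, $\tilde r=1$, $v=1$, $n=K=1$ and $\gamma=0.01$. With $g=2$, smoothness holds strictly for every estimate other than $v_\pi=0$. The PVE loss equals $1$, while $L=2+2(0.99)^2<4$. Here $a=0.0201/0.99$ and $ab=a(a+3)<1/16$, so $ab\,L<1/4$.

## 6 Related work

The closest work is that of Grimm et al. [4]. The definitions, the idealization of MuZero, the smoothness assumption and the three claims of Section 1 are theirs. So is the idea of comparing $\mathcal T_\pi^{K+n}v$ with $\tilde{\mathcal T}_\pi^Kv$. Theirs is the only earlier proof of the MuZero bound that we know of. PVE builds on the VE principle [3] and is related to value-aware model learning [1]. Grimm, Barreto and Singh [2] later studied classes in which the VE equations hold only approximately.

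The tools in our proof are classical. Inequality (2) is a basic step in Tsitsiklis and Van Roy's analysis of temporal-difference learning [10]. The case $k=0$ of (5) is the usual argument that a Bellman residual bounds a value error. Comparing returns in two MDPs is the idea behind the simulation lemma of Kearns and Singh [6].

Other work examines how far the idealization describes MuZero in practice. Rezende et al. [8] show that partial models conditioned on recorded actions can be biased in stochastic environments, which is one reason to treat (3) as an assumption. He et al. [5] find that trained MuZero models evaluate unfamiliar policies poorly. Voelcker et al. [11] show that variance terms make sampled losses of this kind uncalibrated for stochastic models. Since (5) involves only conditional means, our proof applies unchanged to the smaller loss in which each $\rho_k$ and $\delta_k$ is replaced by its mean given $S_0$.

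## 7 Conclusion and future work

The bound of the PVE loss by MuZero's loss follows from one identity for the discounted errors of a rollout, evaluated at depths $0$ and $K$. The constant is optimal when smoothness is imposed on the given value estimate. We have not determined the best constant when a single $g$ must serve for all functions, or when the model's transitions are restricted. Such restrictions would enter the proof only through the term $\tilde{\mathcal P}_\pi^Ke$, the one place where smoothness is used.

## A Appendix

### A.1 An extremal MDP

Fix $\gamma\in(0,1)$, $n,K\ge1$ and $g\ge1$, and put $\lambda=(1-\gamma^n)/\alpha$. There is one action, and the states are $0,\dots,K$. The value estimate is

$$
v(0)=-1,\qquad v(j)=-\gamma^n\quad(0<j<K),\qquad v(K)=-\gamma^n-\lambda\gamma^K.
$$

In the environment every state is absorbing. The rewards are $r(0)=0$ and $r(j)=(1-\gamma)(v(j)-g)$ for $j\ge1$. Thus $v_\pi(0)=0$ and $v_\pi(j)=v(j)-g$ for $j\ge1$. We take $d$ to be the point mass at $0$, which is stationary.

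The model moves from $j$ to $\min(j+1,K)$. Its rewards are $\tilde r(j)=-\lambda\gamma^j$ for $j<K$ and $\tilde r(K)=0$.

### A.2 Proofs

**Proposition 1.** *For every set of policies $\Pi$ and every $k\ge1$, $\mathcal M^\infty(\Pi)=\bigcap_{\pi\in\Pi}\mathcal M^k(\{\pi\},\{v_\pi\})$.*

*Proof.* Since $\mathcal T_\pi^kv_\pi=v_\pi$, a model lies in $\mathcal M^k(\{\pi\},\{v_\pi\})$ exactly when $v_\pi$ is a fixed point of $\tilde{\mathcal T}_\pi^k$. The only fixed point of that operator is $\tilde v_\pi$. ∎

**Proposition 2.** *If $\Pi\supseteq\Pi_{\rm det}$ and $\tilde m\in\mathcal M^\infty(\Pi)$, then $\tilde m$ and the environment have the same optimal policies.*

*Proof.* In each MDP, the deterministic optimal policies are those that maximize the value of every state over $\Pi_{\rm det}$. The values agree on $\Pi_{\rm det}$, so these policies are the same in both. It remains to see that the deterministic optimal policies of an MDP determine all of its optimal policies.

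Let $\sigma$ be deterministic and optimal, with value $v^*$. Put $q(s,a)=r(s,a)+\gamma\,\mathbb E_{S'\sim p(\cdot\mid s,a)}v^*(S')$, and let $\sigma'$ be $\sigma$ changed to take action $a$ at state $s$. Then $\mathcal T_{\sigma'}v^*$ equals $q(s,a)$ at $s$ and equals $v^*$ elsewhere.

If $q(s,a)>v^*(s)$, iterating the monotone map $\mathcal T_{\sigma'}$ gives $v_{\sigma'}(s)>v^*(s)$, which is impossible. So $q(s,a)\le v^*(s)$ always. The optimality condition $\mathcal T_\pi v^*=v^*$ therefore holds exactly when every $\pi(\cdot\mid s)$ is concentrated on

$$A^*(s)=\{a:q(s,a)=v^*(s)\}.$$

In particular $\sigma'$ is optimal for each $a\in A^*(s)$. Thus $A^*(s)$ is precisely the set of actions that deterministic optimal policies take at $s$, and it is the same in the model and in the environment. ∎

**Proposition 4.** *For all $\gamma\in(0,1)$, $n,K\ge1$ and $g\ge1$, there is an instance satisfying the hypotheses of Proposition 3 in which $L>0$ and (4) is an equality.*

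*Proof.* In the instance of Appendix A.1, $\|v-v_\pi\|_d=1$ and $\|v-v_\pi\|_\infty=g$. The environment stays at $0$ with reward $0$, so every value target equals $-\gamma^n$. The model visits $Z_k=k$. The only nonzero errors are therefore

$$
\delta_0=1-\gamma^n=\lambda\alpha,\qquad\rho_j=\lambda\gamma^j\quad(j<K),\qquad\delta_K=\lambda\gamma^K,
$$

and $L=\lambda^2C>0$. Using $\gamma^K(g+\gamma^n)=\alpha(1-\gamma^n)=\lambda\alpha^2$, we find

$$
(v_\pi-\tilde{\mathcal T}_\pi^Kv_\pi)(0)=\lambda\sum_{j<K}\gamma^{2j}+\gamma^K\big(\gamma^n+\lambda\gamma^K+g\big)=\lambda C.
$$

The squared PVE loss is thus $\lambda^2C^2=C\,L$. ∎
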